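\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ud}{\,\mathrm{d}}

\begin{document}
\title{Insider Trading with Penalties\\ beyond the Uniform Fundamental}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-period Kyle model with uniform noise trading and a penalty on the
insider's order. Carr\'e, Collin-Dufresne and Gabriel proved that it has a unique
equilibrium when the fundamental is also uniform, the penalty is symmetric and orders
cannot exceed the largest noise trade.

Under the same order limit, we prove existence and uniqueness for every log-concave
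fundamental, including the Gaussian, and every penalty, symmetric or not. For bounded
fundamentals with a positive density, we characterize the laws for which uniqueness holds
under all costs, monotone or not, given a canonical choice of out-of-equilibrium prices.

We then remove the order limit. Uniqueness persists for bounded fundamentals whose density
is concave, or monotone and log-concave. In the uniform model with a symmetric penalty, no
equilibrium order exceeds the limit, which answers a question of the above authors.
Finally, when both the noise and the fundamental are Gaussian, we prove existence, but not
uniqueness, for every penalty.
\end{abstract}

\section{Introduction}

This paper asks when the one-period Kyle \cite{Kyle} model with a penalty on insider
trading has exactly one equilibrium. The answer matters to a regulator, who can rank
penalties only if each of them leads to a definite outcome.

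Carr\'e, Collin-Dufresne and Gabriel \cite{CCG}, henceforth CCG, settle the case where the
noise and the fundamental are both uniform on $[-1,1]$.\footnote{References to specific
assumptions and questions of CCG are to the 2018 arXiv version.} They allow any symmetric
penalty, restrict orders to $[-1,1]$ and fix the out-of-equilibrium prices. Their proof
uses the fact that every odd non-decreasing demand produces the same expected price
function, so that there is no fixed point to solve for. This is special to the uniform
fundamental. They leave open whether equilibria with larger orders exist, and they treat
the Gaussian model numerically.

Monteiro and Tourky \cite{MT}, building on \cite{MMT}, prove uniqueness in the Gaussian
model without penalty. K\"uhn and Lorenz \cite{KL} prove existence for compactly supported
distributions, allowing mixed strategies, again without penalty. Rochet and Vila \cite{RV}
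obtain uniqueness for general distributions when an unpenalized insider observes the
noise. \c{C}etin \cite{Cetin} treats quadratic penalties and general fundamentals in
continuous time. We know of no one-period uniqueness result that covers general penalties
together with a non-uniform fundamental.

We keep the noise uniform and let the law of the fundamental vary. With the order limit of
CCG, the equilibrium exists and is unique for every log-concave fundamental and every
penalty (Theorem \ref{th:lc}). Neither symmetry nor a particular choice of
out-of-equilibrium prices is needed. For bounded fundamentals, Theorem \ref{th:iff} gives
the exact condition under which uniqueness extends to non-monotone costs, given canonical
out-of-equilibrium prices. Some condition is needed even for the penalties of CCG
(Proposition \ref{pr:two}). Theorem \ref{th:free} removes the order limit for bounded
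fundamentals with a concave, or monotone log-concave, density, and Corollary \ref{co:unif}
answers the question on large orders. Appendix \ref{app:gauss} proves existence in the
Gaussian model.

Our method is to compare two equilibria through their \emph{inverse} demand functions. On
a maximal interval where one of them exceeds the other, the left endpoint is an optimal
order in one equilibrium and the right endpoint is an optimal order in the other. The
penalty then cancels, however irregular it is. Several ingredients are classical: convex
envelopes as in Myerson's ironing \cite{Myerson}, the link between order preservation and
$L^1$ estimates \cite{CT}, and the Lipschitz property of log-concave truncated means
\cite{BB}. Log-concavity plays a similar role in uniqueness results for cheap talk
\cite{Szalay,Kazikli}.

\section{The Model}

An insider trader (IT) observes the fundamental $v$ and submits an order $X(v)$. Noise
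traders submit $u\sim U(-1,1)$, independent of $v$. A market maker sees $d=X(v)+u$ and
sets the price $P(d)$.

Throughout, $\E|v|<\infty$ and $v$ has a density $f$ which is positive on an open interval
$V=(v_-,v_+)$, possibly unbounded, and zero elsewhere. Its distribution function is $F$.
For $v_-\le s<t\le v_+$ we set
\[
M(s,t)=\E[v\mid s<v<t],\qquad m^+(s)=M(s,v_+),\qquad m^-(t)=M(v_-,t),
\]
with the convention $M(s,s)=s$. The function $M$ is continuous and non-decreasing in each
variable, and $s<M(s,t)<t$ when $s<t$.

\subsection{Costs, penalties and equilibria}

The set $I$ of admissible orders is either $\R$ or an interval $[-L,L]$.

\begin{definition}
A \emph{cost} is a lower semicontinuous function $C:I\to\R$ which is bounded on bounded
sets. A \emph{penalty} is a cost with $C(0)=0$ which is non-increasing on negative orders
and non-decreasing on positive orders.
\end{definition}

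The class considered by CCG is that of symmetric penalties on $[-1,1]$.

\begin{definition}\label{de:eq}
An \emph{equilibrium} consists of a demand $X:V\to I$ and a price function
$P:I+[-1,1]\to\R$, integrable on bounded sets and with $v_-\le P\le v_+$, such that
$P(d)=\E[v\mid d]$ almost surely and, for every $v\in V$, $X(v)$ solves
\begin{equation}\label{eq:IT}
\max_{x\in I}\ x\big(v-\hat P(x)\big)-C(x),\qquad\text{where }\hat P(x)=\E[P(x+u)].
\end{equation}
As in CCG, two equilibria are identified if their demands agree outside a countable set.
\end{definition}

The expected price function $\hat P$ is locally absolutely continuous. If $x$ is optimal
at $v$ and $x'$ at $v'$, adding the two optimality inequalities gives $(x'-x)(v'-v)\ge0$.
Hence, as CCG observe, every selection of maximisers is non-decreasing, and the maximiser
is unique for all but countably many $v$. In particular, mixed strategies would add
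nothing.

\subsection{The inverse demand}

For a non-decreasing demand $X$, define
\[
G(x)=\sup\{v\in V: X(v)\le x\},\qquad x\in\R,\qquad \sup\emptyset=v_- .
\]
Then $F(G(x))=\mathbb P(X(v)\le x)$, so $G$ is non-decreasing and right-continuous. It
determines $X$ outside a countable set. Let $K$ be the support of the law of $X(v)$. A
point lies outside $K$ exactly when $G$ is constant near it.

In an equilibrium, write $R(x)=x\hat P(x)+C(x)$ and
\[
W(v)=\max_{x\in I}\,\big(xv-R(x)\big),\qquad \varphi(x)=\sup_{v\in V}\,\big(xv-W(v)\big).
\]

\begin{lemma}\label{le:env}
The function $G$ is finite in the interior of $I$. The function $\varphi$ is convex and
continuous on $I$, with $\varphi(x')-\varphi(x)=\int_x^{x'}G$. Moreover $\varphi\le R$,
with equality on $K$.
\end{lemma}

\begin{proof}
By definition $\varphi\le R$, with equality at each $X(v)$. Being finite, convex and lower
semicontinuous on an interval, $\varphi$ is continuous. Since $R$ is lower semicontinuous,
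$\{R\le\varphi\}$ is closed, so it contains $K$.

The concave function $v\mapsto xv-W(v)$ has supergradient $x-X(v)$. Let $x$ be interior to
$I$. If $G(x)=+\infty$, then $X\le x$ and $\varphi(x')=+\infty$ for $x'>x$, which is
impossible. The case $G(x)=-\infty$ is excluded in the same way. The supremum defining
$\varphi(x)$ is approached as $v\to G(x)$, so $G(x)$ is a subgradient of $\varphi$ at $x$.
The integral formula follows.
\end{proof}

\subsection{Out-of-equilibrium prices do not matter under a penalty}

Say that $d$ is \emph{on path} if $G(d-1)<G(d+1)$. The aggregate order has density
$\frac12[F(G(d+1))-F(G(d-1))]$, and given an on-path $d$ the law of $v$ is its prior
conditioned on $(G(d-1),G(d+1))$. The market maker's condition therefore says that $P$
agrees, at almost every on-path $d$, with
\begin{equation}\label{eq:PG}
P_G(d)=M\big(G(d-1),G(d+1)\big).
\end{equation}
We call an equilibrium \emph{canonical} if $P=P_G$ almost everywhere, on path or not.
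Aggregate orders which are too high or too low to occur are then priced at $v_+$ or $v_-$,
as in Assumption 2 of CCG. Note that $P_G$ is non-decreasing.

\begin{lemma}\label{le:can}
If $C$ is a penalty and $(X,P)$ is an equilibrium, then $X$ is the demand of a canonical
equilibrium with the same value of $\hat P(0)$.
\end{lemma}

\begin{proof}
Let $a=\inf X=\inf K$ and $b=\sup X=\sup K$. The IT can secure a zero profit and $C\ge0$,
so $\hat P(X(v))\le v$ when $X(v)>0$, and $\hat P(X(v))\ge v$ when $X(v)<0$. Note also
that if $x\in K$, every $d\in(x-1,x+1)$ is on path.

Suppose $b<0$. Letting $v\uparrow v_+$ gives $\hat P(b)\ge v_+$, although $P<v_+$ a.e.\ on
$(b-1,b+1)$. Hence $b\ge0$, and likewise $a\le0$.

Suppose that $\R\setminus K$ has a bounded component $(x_-,x_+)$ of length greater than
$2$, and let $\theta\in V$ be the value of $G$ on it. Either $x_+>0$ or $x_-<0$; by
symmetry assume the former. For $|d-x_+|<1$ we have $G(d-1)=\theta<G(d+1)$, so
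$\hat P(x_+)>\theta$. But $X(v)\to x_+$ as $v\downarrow\theta$, which gives
$\hat P(x_+)\le\theta$, a contradiction.

Thus almost every $d\in(a-1,b+1)$ is on path, and replacing $P$ by $P_G$ does not affect
orders between $a$ and $b$. If $b<\sup I$, then $v_+<\infty$ by Lemma \ref{le:env}, and
$P_G=v_+\ge P$ beyond $b+1$. Orders $x>b\ge0$ therefore become weakly less profitable. So
do orders $x<a\le0$, and $X$ remains optimal.
\end{proof}

\section{Existence and uniqueness of equilibrium with an order limit}

In this section we prove the following two results.

\begin{theorem}\label{th:lc}
Let $I=[-1,1]$ and let $f$ be log-concave. For every penalty there is exactly one
equilibrium.
\end{theorem}

The theorem of CCG concerns the case of a uniform $f$ and a symmetric penalty. The
property of $f$ behind uniqueness is the monotonicity of
\[
\Lambda(s)=s-\frac{m^+(s)+m^-(s)}2 .
\]

\begin{theorem}\label{th:iff}
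Let $I=[-1,1]$ and let $V$ be bounded. Every cost admits a canonical equilibrium. The
canonical equilibrium is unique for every cost if and only if $\Lambda$ is strictly
increasing on $V$.
\end{theorem}

\subsection{The expected price function}

Let $I=[-1,1]$. For $d\ge0$ we have $G(d+1)=v_+$, and for $d<0$ we have $G(d-1)=v_-$.
Averaging \eqref{eq:PG} over $[x-1,x+1]$, we find that the canonical expected price is
\begin{equation}\label{eq:Phat}
\hat P(x)=\frac12\int_{-1}^x m^+(G)+\frac12\int_x^1 m^-(G),\qquad -1\le x\le 1 .
\end{equation}
For $v\sim U(-1,1)$, $m^+-m^-=1$ and the slope of $\hat P$ is $1/2$ whatever $G$, which is
the observation of CCG. In general the slope depends on $G$. We control this dependence
with the next lemma, whose first part is classical. It is proved in Appendix
\ref{app:means}.

\begin{lemma}\label{le:means}
Let $f$ be log-concave.
\begin{enumerate}
\item[(i)] If $h\ge0$, $s_1\le s_2+h$ and $t_1\le t_2+h$, then
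$M(s_1,t_1)\le M(s_2,t_2)+h$.
\item[(ii)] $\Lambda$ is strictly increasing.
\item[(iii)] If $V$ is bounded, $s-m^+(s)$ and $s-m^-(s)$ are strictly increasing in $s$.
\item[(iv)] If $f$ is non-increasing on $V$, then $\partial_sM\ge\frac12\ge\partial_tM$.
\item[(v)] If $f$ is concave on $V$, then $\partial_sM\le\frac23$ and
$\partial_tM\le\frac23$.
\end{enumerate}
\end{lemma}

\subsection{Two inverse demands can only cross at equilibrium orders}

In this subsection $I$ is arbitrary. Consider two equilibria for the same cost, indexed by
$1$ and $2$, and put
\[
D=\varphi_1-\varphi_2,\qquad \Delta=\hat P_1-\hat P_2 .
\]
For $c\ge0$, let
\[
O_c=\{x\in\operatorname{int}I:\ G_1(x-)>G_2(x)+c\}.
\]
This set is open, because $G_1(\cdot-)$ is lower and $G_2$ is upper semicontinuous. It
differs from $\{G_1>G_2+c\}\cap I$ by a countable set.

\begin{lemma}\label{le:cross}
If $(x_1,x_2)$ is a bounded connected component of $O_c$, then
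\[
D(x_1)\ge x_1\Delta(x_1)\qquad\text{and}\qquad D(x_2)\le x_2\Delta(x_2).
\]
\end{lemma}

\begin{proof}
We claim that $x_2\in K_2$. If $x_2=\sup I$, then $G_2<v_+$ on $(x_1,x_2)$, so
$x_2=\sup K_2$. Otherwise, suppose that $G_2$ is constant near $x_2$. For $x<x_2$ close to
$x_2$,
\[
G_1(x_2-)\ge G_1(x-)>G_2(x)+c=G_2(x_2)+c,
\]
so $x_2\in O_c$, a contradiction.

Similarly $x_1\in K_1$. If $x_1=\inf I$, this is because $G_1>v_-$ on $(x_1,x_2)$.
Otherwise, if $G_1$ were constant near $x_1$, we would get
$G_1(x_1-)=G_1(x-)>G_2(x)+c\ge G_2(x_1)+c$ for $x>x_1$ close to $x_1$.

By Lemma \ref{le:env}, $D\ge R_1-R_2$ on $K_1$ and $D\le R_1-R_2$ on $K_2$. Finally,
$R_1(x)-R_2(x)=x\Delta(x)$, since the cost is the same in both equilibria.
\end{proof}

\subsection{Uniqueness}

\begin{lemma}\label{le:uniq}
Let $I=[-1,1]$. If $\Lambda$ is strictly increasing, each cost has at most one canonical
equilibrium.
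\end{lemma}

\begin{proof}
Take two canonical equilibria. Let $A=O_0$ and $\delta^\pm=m^\pm(G_1)-m^\pm(G_2)$. These
functions are integrable on $[-1,1]$, as the price functions are integrable. They are
non-negative on $A$ and non-positive a.e.\ outside $A$. Summing Lemma \ref{le:cross} over
the components of $A$ gives
\begin{equation}\label{eq:sum}
\int_A(G_1-G_2)\le\int_A(x\Delta)'.
\end{equation}
Define
\[
\Delta_A(x)=\frac12\int_{-1}^x\delta^+\ind_A+\frac12\int_x^1\delta^-\ind_A .
\]
By \eqref{eq:Phat}, $\Delta_A\ge\max(\Delta,0)$. Almost everywhere on $A$ we have
$\Delta_A'=\Delta'$, hence $(x\Delta)'\le(x\Delta_A)'$. Almost everywhere outside $A$ we
have $\Delta_A'=0$, hence $(x\Delta_A)'=\Delta_A\ge0$. Therefore
\[
\int_A(x\Delta)'\le\int_{-1}^1(x\Delta_A)'=\Delta_A(1)+\Delta_A(-1)
=\frac12\int_A(\delta^++\delta^-).
\]
Together with \eqref{eq:sum}, this reads
\[
\int_A\big(\Lambda(G_1)-\Lambda(G_2)\big)\le0 .
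\]
The integrand is positive, so $A$ is empty. Exchanging the two equilibria gives $G_1=G_2$.
\end{proof}

The intuition is as follows. The type $G(x)$ is the marginal buyer of the $x$-th unit.
Raising it to a higher type raises the marginal price of every other unit, and changes
that of the $x$-th unit. Summed over all units, these effects equal the increase in
$(m^++m^-)/2$. When $\Lambda$ is increasing, this falls short of the increase in the type
itself, so the change cannot be self-fulfilling.

\subsection{Existence, and proofs of Theorems \ref{th:lc} and \ref{th:iff}}

\begin{lemma}\label{le:ex}
A canonical equilibrium exists in each of the following cases:
\begin{enumerate}
\item[(i)] $V$ and $I$ are bounded and $C$ is a cost;
\item[(ii)] $f$ is log-concave, $I=[-1,1]$ and $C$ is a penalty.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The non-decreasing functions $V\to I$ form a compact convex subset of $L^1(V)$. Map
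such a function, with inverse $G$, to a selection of maximisers of \eqref{eq:IT} under the
price $P_G$. Maximisers exist because $C$ is lower semicontinuous, and the selection is
non-decreasing and unique as an element of $L^1(V)$.

This map is continuous. Indeed, if $X_n\to X$, then $G_n\to G$ a.e., so $P_{G_n}\to P_G$
a.e.\ and the expected prices converge uniformly. By lower semicontinuity of $C$, limit
points of maximisers are maximisers. The selections thus converge outside a countable set,
hence in $L^1(V)$. Schauder's theorem gives a fixed point, which is the demand of a
canonical equilibrium.

(ii) See Appendix \ref{app:ex}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lc}]
Existence is Lemma \ref{le:ex}(ii). Uniqueness follows from Lemmas \ref{le:can},
\ref{le:means}(ii) and \ref{le:uniq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:iff}]
By Lemmas \ref{le:uniq} and \ref{le:ex}(i), only necessity remains. The function $\Lambda$
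is continuous on $[v_-,v_+]$, and $\Lambda(v_-)<0<\Lambda(v_+)$. If it is not strictly
increasing, it is therefore not injective on $V$: there are $\theta_1\ne\theta_2$ in $V$
with $\Lambda(\theta_1)=\Lambda(\theta_2)=\lambda$.

Set $C(\pm1)=\pm\lambda$, and on $(-1,1)$ let $C$ be a constant larger than
$|\lambda|+2(v_+-v_-)$. Only the orders $\pm1$ can then be optimal. Let $X_i(v)=1$ for
$v>\theta_i$ and $X_i(v)=-1$ otherwise. By \eqref{eq:Phat},
$\hat P_i(\pm1)=m^\pm(\theta_i)$. The gain from ordering $1$ rather than $-1$ is
\[
2v-m^+(\theta_i)-m^-(\theta_i)-2\lambda=2(v-\theta_i).
\]
So $X_1$ and $X_2$ are both canonical equilibrium demands.
\end{proof}

\subsection{An example of a penalty with two equilibria}

The cost in the last proof is not a penalty, and we do not claim that the condition on
$\Lambda$ is necessary when only penalties are allowed. But uniqueness can fail for
penalties too.

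\begin{proposition}\label{pr:two}
Let $I=[-1,1]$. There are symmetric unimodal laws for $v$, arbitrarily close to $U(-1,1)$
in total variation, for which some symmetric penalty has two equilibria.
\end{proposition}

\begin{proof}
Let $f=\frac{1-\varepsilon}2$ for $|v|<1$ and $f=\frac\varepsilon2$ for $1\le|v|<2$. Put
$\theta_1=1-\sqrt\varepsilon$, $\theta_2=1$ and $h_i=\frac12(m^+-m^-)(\theta_i)$. As
$\varepsilon\to0$, $h_1\to\frac12$ and $h_2\to\frac34$. For small $\varepsilon$, the
number $a=(\theta_2-\theta_1)/(h_2-h_1)$ thus lies in $(0,1)$ and satisfies
$2ah_i\le\theta_i$. By the choice of $a$, $\kappa=a(\theta_i-ah_i)\in(0,1)$ does not
depend on $i$. Take
\[
C(x)=\kappa\,\ind_{0<|x|\le a}+5\,\ind_{|x|>a},\qquad
X_i(v)=a\operatorname{sign}(v)\,\ind_{|v|>\theta_i}.
\]
Orders with $|x|>a$ lose money, and \eqref{eq:Phat} gives $\hat P_i(x)=h_ix$ on $[-a,a]$.
For $v\ge\theta_i$, the profit $x(v-h_ix)-\kappa$ is increasing on $(0,a]$ and equals
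$a(v-\theta_i)$ at $x=a$. Hence $a$ is optimal for $v\ge\theta_i$, and $0$ is optimal for
$0\le v\le\theta_i$. Negative $v$ are symmetric.
\end{proof}

\section{Equilibrium without an order limit}

We now let the IT submit any order.

\begin{theorem}\label{th:free}
Let $I=\R$ and let $C$ be a penalty.
\begin{enumerate}
\item[(i)] An equilibrium in the sense of Definition \ref{de:eq} exists if and only if $V$
is bounded. In every equilibrium, $\sup|X|<2$.
\item[(ii)] If $V$ is bounded and $f$ is log-concave, two equilibria with the same
$\hat P(0)$ coincide.
\item[(iii)] If $V$ is bounded and, on $V$, $f$ is either concave or both monotone and
log-concave, there is exactly one equilibrium.
\end{enumerate}
\end{theorem}

By (i), Theorem \ref{th:lc} cannot hold for a Gaussian fundamental without some order
limit. Part (iii) covers uniform, triangular and truncated exponential laws. We do not
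know whether it extends to every log-concave density with bounded support.

\subsection{Orders are smaller than twice the largest noise trade}

\begin{lemma}\label{le:bound}
Let $C$ be a penalty, and assume that $I=\R$ or that $V$ is bounded. In a canonical
equilibrium, $K\subset(-2,2)$.
\end{lemma}

Bounds of this kind appear in \cite{KL} for discrete models without penalty.

\begin{proof}
Suppose that $x\in K$ and $x\ge2$; the case $x\le-2$ is symmetric. Let $\theta=G(x-)$,
which is finite, and
\[
Q=P_G((x-1)-)=M\big(G((x-2)-),\theta\big),\qquad
H=P_G((x+1)-)=M\big(\theta,G((x+2)-)\big).
\]
Then $Q\le\theta\le H$. Also $\hat P(x)\ge Q$, and the left derivative of $\hat P$ at $x$
is $(H-Q)/2$.

By Lemma \ref{le:env}, $\theta$ is a subgradient of $\varphi$ at $x$ and
$\varphi(x)=R(x)$, so $x$ maximises $x'\theta-R(x')$. Reducing the order does not increase
the penalty. The gross profit at $\theta$ must therefore have a non-negative left
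derivative at $x$, and
\[
\theta-\hat P(x)\ \ge\ \frac x2(H-Q)\ \ge\ H-Q\ \ge\ \theta-Q\ \ge\ \theta-\hat P(x).
\]
All these are equalities, so $H=\theta$ and $\hat P(x)=Q$. The latter forces $P_G=Q$ on
$(x-1,x+1)$, so $Q=H=\theta$. Hence $G=\theta$ on $(x-2,x+2)$, contradicting $x\in K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:free}(i)]
By Lemmas \ref{le:can} and \ref{le:bound}, the closed set $K$ lies in $(-2,2)$, so
$\sup|X|<2$. Then $v_\pm=G(\pm2)$ are finite by Lemma \ref{le:env}. Conversely, let $V$ be
bounded and take a canonical equilibrium for $I=[-4,4]$. By Lemma \ref{le:bound}, $P_G$
gives the expected price $v_+$ to orders $x\ge4$ and $v_-$ to orders $x\le-4$. These
orders earn at most zero, so $(X,P_G)$ is an equilibrium for $I=\R$.
\end{proof}

\subsection{Preliminary inequalities for purchases and sales}

Formula \eqref{eq:Phat} is no longer available, because the marginal price of a purchase
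$x$ may now decrease with $G(x-2)$. We therefore treat purchases and sales separately.

Let $V$ be bounded. Take two canonical equilibria, labelled so that $p=\Delta(0)\ge0$. For
$x\in(0,2)$, write $t_i=G_i(x)$ and $s_i=G_i(x-2)$, and define the following functions of
$x$:
\begin{gather*}
y=t_1-t_2,\qquad z=s_1-s_2,\qquad q=M(s_1,t_1)-M(s_2,t_2),\\
\tilde y=m^+(t_1)-m^+(t_2),\qquad \tilde z=m^-(s_1)-m^-(s_2).
\end{gather*}
By \eqref{eq:PG} and Lemma \ref{le:bound}, $q(x)=(P_1-P_2)(x-1)$ and
$\tilde y(x)=(P_1-P_2)(x+1)$ a.e. Hence
\begin{equation}\label{eq:mean}
\int_0^2(q-p)=0,\qquad \Delta'=\frac{\tilde y-q}2\quad\text{a.e.\ on }(0,2).
\end{equation}
Let $A=\{y>p\}$ and $B=\{z>p\}$, both subsets of $(0,2)$.

\begin{lemma}\label{le:side}
We have
\[
\int_A(y-\tilde y+q-p)\le0\qquad\text{and}\qquad\int_B(z-\tilde z+q-p)\le0 .
\]
\end{lemma}

\begin{proof}
Since $\hat P_i$ is non-decreasing, $C\ge0$ and $|X_i|\le2$, we have
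$0\le W_i(v)\le2|v-\hat P_i(0)|$. Thus $\varphi_i(0)=-\inf W_i=0$ and $D(x)=\int_0^xy$.
With $N(x)=\int_0^x(y-p)^+$ and $N_-(x)=\int_0^x(p-y)^+$,
\[
\frac{N(x)}x=\frac{D(x)}x-p+\frac{N_-(x)}x .
\]
Up to a countable set, $A$ equals $O=O_p\cap(0,2)$. On a component $(x_1,x_2)$ of $O$,
$N_-$ is a non-negative constant, so $N_-(x)/x$ is non-increasing. If $x_1>0$, Lemma
\ref{le:cross} gives
\begin{equation}\label{eq:comp}
\frac{N(x_2)}{x_2}-\frac{N(x_1)}{x_1}\le\Delta(x_2)-\Delta(x_1).
\end{equation}
Almost everywhere outside $O$, $N'=0$ and so $(N/x)'\le0$. Summing \eqref{eq:comp}, we get
for any $\varepsilon\in(0,2]\setminus O$
\begin{equation}\label{eq:eps}
\frac{N(2)}2\le\frac{N(\varepsilon)}\varepsilon+\int_{A\cap(\varepsilon,2)}\Delta' .
\end{equation}

If $O$ has a component $(0,x_2)$, take $\varepsilon=x_2$. Then $N_-(x_2)=0$, and Lemma
\ref{le:cross} gives $N(x_2)/x_2\le\Delta(x_2)-\Delta(0)$. Otherwise we can let
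$\varepsilon\to0$ outside $O$. In that case $y(0+)\le p$, so
$N(\varepsilon)/\varepsilon\to0$. Either way \eqref{eq:eps} yields
$N(2)/2\le\int_A\Delta'$. By \eqref{eq:mean}, this is the first inequality.

For the second, change the signs of fundamentals, orders and prices, and exchange the two
equilibria. This preserves $p$ and turns $(y,\tilde y,q)(x)$ into $(z,\tilde z,q)(2-x)$
almost everywhere.
\end{proof}

\subsection{Proof of Theorem \ref{th:free}(ii) and (iii)}

By Lemma \ref{le:can} it is enough to compare canonical equilibria.

\begin{proof}[Proof of (ii)]
Here $p=0$, so Lemma \ref{le:side} holds for both labellings. Add its first inequality to
the second one written with the labels exchanged:
\[
\int_{\{y>0\}}(y-\tilde y)+\int_{\{z<0\}}(\tilde z-z)
+\int_0^2q\,\big(\ind_{y>0}-\ind_{z<0}\big)\le0 .
\]
The first two integrands are positive by Lemma \ref{le:means}(iii). The third is
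non-negative, since $q\ge0$ when $y>0$ and $z\ge0$, and $q\le0$ when $y\le0$ and $z<0$.
Hence $y\le0\le z$ a.e. Exchanging the labels gives $y=z=0$ a.e., that is, $G_1=G_2$.
\end{proof}

\begin{proof}[Proof of (iii)]
A concave density is log-concave, so by (ii) it suffices to rule out $p>0$. For a weight
$w>0$, let
\[
\Theta=w\,\ind_A\,(y-\tilde y+q-p)+w\,\ind_B\,(z-\tilde z+q-p)-(q-p).
\]
By Lemma \ref{le:side} and \eqref{eq:mean}, $\int_0^2\Theta\le0$.

Outside $A\cup B$, $\Theta=p-q\ge0$ by Lemma \ref{le:means}(i). This inequality is strict
when $x$ is close to $2$. Indeed, then $t_1=t_2=v_+$ and $q=m^+(s_1)-m^+(s_2)$, which is
non-positive if $z\le0$ and, by Lemma \ref{le:means}(iii), smaller than $z$ if $0<z\le p$.
We thus reach a contradiction as soon as $\Theta>0$ on $A\cup B$.

\emph{Case 1: $f$ is monotone.} By symmetry we may assume that it is non-increasing. Take
$w=1$. By Lemma \ref{le:means}(iii), $\Theta=y-\tilde y>0$ on $A\setminus B$ and
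$\Theta=z-\tilde z>0$ on $B\setminus A$. On $A\cap B$, Lemma \ref{le:means}(iv) gives
$q\ge M(s_1,t_1)-M(s_2,t_1)\ge z/2\ge\tilde z$, so
\[
\Theta=(y-\tilde y)+(z-p)+(q-\tilde z)>0 .
\]

\emph{Case 2: $f$ is concave.} Take $w=2/3$. By Lemma \ref{le:means}(v),
$y-\tilde y\ge y/3$ on $A$, $z-\tilde z\ge z/3$ on $B$, and $q\le\frac23(y^++z^+)$
everywhere. On $A\setminus B$,
\[
3\Theta=2(y-\tilde y)-q+p\ge\tfrac23y-\tfrac23(y+p)+p>0,
\]
and $B\setminus A$ is symmetric. On $A\cap B$ we have $q\ge0$, so
\[
3\Theta=2(y-\tilde y)+2(z-\tilde z)+q-p\ge\tfrac43p-p>0 . \qedhere
\]
\end{proof}

\subsection{The uniform fundamental}

In the footnote following their Assumption 1, CCG ask whether their model can have an
equilibrium with orders outside $[-1,1]$. It cannot.

\begin{corollary}\label{co:unif}
Let $v\sim U(-1,1)$, let $I=\R$ and let $C$ be a symmetric penalty. In the unique
equilibrium, $X(v)$ maximises $x(v-x/2)-C(x)$ and $|X(v)|\le|v|$.
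\end{corollary}

\begin{proof}
Let $X$ be an odd selection of maximisers of this function. Since $C$ is a penalty, $X(v)$
lies between $0$ and $v$. By Theorem \ref{th:free}(iii) it suffices to show that $(X,P_G)$
is an equilibrium. Here $M(s,t)=(s+t)/2$ and $G(x)=2\,\mathbb P(X(v)\le x)-1$, so
\[
\hat P(x)=\frac14\int_{x-2}^{x+2}G=\E\left[(-1)\vee\frac{x-X(v)}2\wedge1\right].
\]
This equals $x/2$ on $[-1,1]$, so $X(v)$ is optimal among such orders. For $x\ge1$,
convexity of the positive part, oddness of $X$ and $|X(v)|\le|v|$ give
\[
x\big(1-\hat P(x)\big)=\frac x2\,\E(2-x+X(v))^+\le\frac x2\,\E(2-x+v)^+
=\frac{x\,((3-x)^+)^2}8\le\frac12 .
\]
Hence $x(v-\hat P(x))\le\frac12-x(1-v)\le v-\frac12$. As $C(x)\ge C(1)$, no order above
$1$ does better than the order $1$. Orders below $-1$ are symmetric.
\end{proof}

\appendix
\section{Remaining Proofs}

\subsection{Lemma \ref{le:means}}\label{app:means}

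(i) The claim is immediate if $s_2=t_2$ or $s_2+h\ge v_+$. Otherwise
$M(s_1,t_1)\le M(s_2+h,(t_2+h)\wedge v_+)$. The right-hand side is $h$ plus the mean of
the density proportional to $f(\cdot+h)$ on $(s_2,t_2)$. By log-concavity, the likelihood
ratio $f(\cdot+h)/f$ is non-increasing on $V$, so this mean is at most $M(s_2,t_2)$. The
inequality is strict unless the ratio is a.e.\ constant on $(s_2,t_2)$.

(ii) By (i), $s-m^+(s)$ and $s-m^-(s)$ are non-decreasing. Their sum is $2\Lambda$, so if
$\Lambda$ were constant on an interval, both would be. Differentiating
\[
\int_s^{v_+}(1-F)=(m^+(s)-s)(1-F(s)),\qquad \int_{v_-}^sF=(s-m^-(s))F(s)
\]
would show that on this interval $f$ is a positive multiple of both $1-F$ and $F$. It
would be strictly decreasing and strictly increasing at once.

(iii) If $v_+<\infty$ and $h>0$, the ratio in (i) vanishes near $v_+$. So
$m^+(s+h)<m^+(s)+h$ whenever $s$ and $s+h$ lie in $V$. The argument for $m^-$ is
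symmetric. Strict monotonicity extends to $[v_-,v_+]$ by continuity.

(iv) The density is continuous on $V$. With $Z=F(t)-F(s)$,
\[
\partial_sM=\frac{f(s)(M-s)}Z,\qquad \partial_tM=\frac{f(t)(t-M)}Z .
\]
If $f$ is non-increasing, the claim follows from
\begin{align*}
Z(M-s)&=\int_s^t(F(t)-F)\ge\int_s^t(F(t)-F)\frac{f}{f(s)}=\frac{Z^2}{2f(s)},\\
Z(t-M)&=\int_s^t(F-F(s))\le\int_s^t(F-F(s))\frac{f}{f(t)}=\frac{Z^2}{2f(t)} .
\end{align*}

(v) Let $\ell=2Z/f(s)$. Concavity and positivity of $f$ give $\ell\ge t-s$. The function
$\tau(v)=f(s)(1-(v-s)/\ell)^+$ on $(s,\infty)$ has mass $Z$ and barycentre $s+\ell/3$. The
difference $f\ind_{(s,t)}-\tau$ is concave on $(s,t)$, tends to $0$ at $s$ and is
non-positive beyond $t$. It is thus first non-negative and then non-positive, with
integral zero. Hence $M\le s+\ell/3$, that is, $\partial_sM\le2/3$. The other bound is
symmetric. \qed

\subsection{Lemma \ref{le:ex}(ii)}\label{app:ex}

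Fix $c\in V$ and let $\beta=\max(|m^+(c)|,|m^-(c)|)$. For $n>|c|$, condition $v$ on
$|v|<n$ and take a canonical equilibrium of this model, which exists by part (i). We index
its objects by $n$. By monotonicity of $M$ and Lemma \ref{le:means}(i),
\begin{equation}\label{eq:dom}
-\beta\le m_n^+(s)\le\beta+(s-c)^+,\qquad -\beta-(c-s)^+\le m_n^-(s)\le\beta .
\end{equation}

\emph{Step 1: the $G_n$ are bounded in $L^1(-1,1)$.} Let $x_n=\inf\{x:G_n(x)>c\}$, which
belongs to $K_n$, and $J_n=\int_{-1}^1(G_n-c)^+$. By Lemma \ref{le:env},
\[
\int_{x_n}^1G_n\le R_n(1)-R_n(x_n)\le\hat P_n(1)+|\hat P_n(x_n)|+C(1).
\]
By \eqref{eq:Phat} and \eqref{eq:dom}, $|\hat P_n(x_n)|\le\beta$ and
$\hat P_n(1)\le\beta+J_n/2$. Hence $J_n/2\le2\beta+2|c|+C(1)$. The bound on
$\int(c-G_n)^+$ is symmetric.

\emph{Step 2: convergence of expected prices.} Being monotone, the $G_n$ are uniformly
bounded on compact subsets of $(-1,1)$. Along a subsequence they converge pointwise on
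$(-1,1)$ to a non-decreasing function $G$, which is integrable by Fatou's lemma. Then
$m_n^\pm(G_n)\to m^\pm(G)$, and these limits are integrable by \eqref{eq:dom}. Formula
\eqref{eq:Phat} thus defines a continuous function $\hat P$ on $[-1,1]$.

For fixed $|x|<1$, \eqref{eq:dom} bounds $m_n^+(G_n)$ on $(-1,x)$ and $m_n^-(G_n)$ on
$(x,1)$, uniformly in $n$. So $\hat P_n(x)\to\hat P(x)$. Since each $\hat P_n$ is
non-decreasing, the convergence is locally uniform in $(-1,1)$, and
\begin{equation}\label{eq:liminf}
\liminf_n\ \xi_n\hat P_n(\xi_n)\ge\xi\hat P(\xi)\qquad\text{whenever }\xi_n\to\xi
\text{ in }[-1,1].
\end{equation}
For $\xi=1$, this follows from $\hat P_n(\xi_n)\ge\hat P_n(x)$ for fixed $x<1$ and large
$n$, on letting $x\uparrow1$. The case $\xi=-1$ is symmetric.

\emph{Step 3: convergence of demands.} Let $X$ be a selection of maximisers for $\hat P$.
By \eqref{eq:liminf} and lower semicontinuity of $C$, any limit point of $X_n(v)$ does at
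least as well under $\hat P$ as every order in $(-1,1)$. It then does at least as well as
the orders $\pm1$, since $\hat P$ is continuous and $C$ is a penalty. Thus
$X_n(v)\to X(v)$ outside a countable set.

For such $v$ and $|x|<1$, $v<G(x)$ implies $X(v)\le x$, and $v>G(x)$ implies $X(v)\ge x$.
Therefore $G$ agrees a.e.\ on $(-1,1)$ with the inverse of $X$. The canonical price of $X$
is then integrable on $[-2,2]$, and its expected price function is $\hat P$. \qed

\section{Robustness: existence under Gaussian noise}\label{app:gauss}

In their Appendix B, CCG compute Gaussian equilibria numerically and note that they have
no proof of existence. We supply one. Uniqueness in this setting remains open.

\begin{proposition}
Let $u$ and $v$ be independent standard Gaussian variables and let $I=\R$. For every
penalty there is a non-decreasing $X$ which solves \eqref{eq:IT} for every $v$, under the
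price $P(d)=\E[v\mid X(v)+u=d]$.
\end{proposition}

We pass to the limit in games with bounded orders, as Sonntag
\cite[Appendix A.3]{Sonntag} does in a model with hidden entry. The required bound comes
from the standard identity between the IT's gross profit and the noise traders' loss; see
\cite{MT}.

\begin{proof}
Let $\gamma$ be the standard Gaussian density. A demand $X$ induces the price
\[
P_X(d)=\frac{\E[v\,\gamma(d-X(v))]}{\E[\gamma(d-X(v))]} .
\]
If $|X|\le k$ on $[-1,1]$, the denominator is at least $\frac12\gamma(|d|+k)$. Jensen's
inequality and $\E e^{v^2/4}=\sqrt2$ then give
\[
e^{P_X(d)^2/4}\le2\sqrt2\,e^{(|d|+k)^2/2},
\]
so $P_X$ has linear growth, with constants depending only on $k$. By dominated
convergence, if demands converge a.e.\ and share such a $k$, their prices converge
pointwise and their expected prices converge locally uniformly.

The argument of Lemma \ref{le:ex}(i), applied in $L^1(\gamma)$, therefore gives an
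equilibrium $(X_n,P_n)$ for $I=[-n,n]$. Its value function $W_n$ is convex and
non-negative. Since $C\ge0$ and $\E[d\,(v-P_n(d))]=0$,
\[
\E W_n(v)\le\E\big[(d-u)(v-P_n(d))\big]=\E[uP_n(d)]\le1 .
\]
By convexity, $W_n\ge W_n(t)$ on one of the two half-lines with endpoint $t$, so
$W_n(t)\le1/\mathbb P(v>|t|)$. As $X_n(t)$ is a subgradient of $W_n$ at $t$, we have
$|X_n(t)|\le\max(W_n(t-1),W_n(t+1))$. The $X_n$ are thus locally bounded, uniformly in
$n$.

By Helly's theorem, a subsequence converges pointwise to a non-decreasing $X$. The
expected prices converge locally uniformly to that of $X$. Since $C$ is lower
semicontinuous, $X(v)$ solves \eqref{eq:IT} for every $v$.
\end{proof}

\end{document}
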